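# Training Deep Networks through Bad Saddle Points in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We address the open problem of Kawaguchi (2016) on "bad" saddle points, at which the Hessian has no negative eigenvalue. We study gradient descent with isotropic Gaussian noise and a small weight decay, and prove three statements. 1) On deep linear networks of any fixed depth, this method reaches the global minimum of the squared loss to within $\varepsilon$ from **every** initial point. The number of steps is polynomial in the widths, in $1/\varepsilon$, and in the scale and conditioning of the problem. No width, balance, rank or eigengap condition is needed. 2) On general smooth deep models, as long as its iterates stay bounded, it escapes in polynomial time every saddle point that a bounded number of layerwise loss-preserving probes can expose. 3) Escaping all bad saddle points is NP-hard in gated networks with four hidden layers. Thus bad saddle points can be a computational obstacle, but not in deep linear networks. The degree of our polynomial bounds grows with the depth, and the bounds are far from practical.

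## 1 Introduction

Much of the optimization theory of non-convex learning has two steps. One shows that every local minimum is global and that every saddle point has negative curvature. One then invokes a theorem by which noisy gradient methods escape such saddle points in polynomial time (Ge et al., 2015; Jin et al., 2017). Kawaguchi (2016) showed that depth breaks this argument. Deep linear networks have no poor local minima, but from two hidden layers on they have saddle points without negative curvature. He left open how to handle these efficiently. The absence of poor local minima does not settle the matter, since benign landscapes can be computationally hard (Furman et al., 2026).

We show that ordinary noisy gradient descent trains deep linear networks in polynomial time from any starting point, including a bad saddle point. The proof gives algorithmic meaning to Kawaguchi's main device, which is to perturb one layer at a time without changing the loss until a descent direction appears. We show that isotropic noise exploits such perturbations at a cost polynomial in the dimension. This principle also applies to nonlinear networks, and a hardness result limits how far it can be extended.

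## 2 Deep linear neural networks

A global minimum of a deep linear network with the squared loss can be computed by a singular value decomposition. Our question is whether a general-purpose gradient method, which knows nothing about the layers, can find one efficiently.

### 2.1 Model and notation

Let $H\ge1$ be the number of hidden layers and let $K=H+1$. The parameters are $W=(W_1,\dots,W_K)\in\mathbb R^N$, with $W_k\in\mathbb R^{d_k\times d_{k-1}}$, $d_0=d_x$ and $d_K=d_y$. Let $p=\min(d_1,\dots,d_H)$. The loss is
$$
\mathcal L(W)=\ell(P),\qquad P=W_K\cdots W_1 .
$$
The main case is $\ell(P)=\frac12\|PX-Y\|^2$, with $X\in\mathbb R^{d_x\times m}$ and $Y\in\mathbb R^{d_y\times m}$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The $p$-th largest singular value is $\sigma_p$, taken to be zero for a matrix with fewer than $p$ rows or columns.

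The algorithm has one parameter, an integer $\beta$. *Noisy gradient descent* uses the step size $\eta=\beta^{-6}$ and takes $T=\beta^9$ steps
$$
W^{t+1}=W^t-\eta\Big(\nabla\mathcal L(W^t)+\frac{W^t}{\beta}\Big)+\sqrt{\frac{2\eta}{\beta}}\;\xi^t, \tag{1}
$$
where the $\xi^t$ are independent standard Gaussian vectors. This is the usual Langevin algorithm with a standard Gaussian prior (Welling and Teh, 2011).

### 2.2 Background

**Proposition 2.1** (Kawaguchi, 2016). *Consider the squared loss with $d_y\le d_x$. Suppose that $XX^T$ and $XY^T$ have full rank and that $YX^T(XX^T)^{-1}XY^T$ has distinct eigenvalues. Then each critical point is a global minimum or a saddle point. Bad saddle points exist if and only if $H\ge2$.*

For example, all derivatives of orders $1,\dots,H$ vanish at $W=0$. The landscape has since been described in detail. Laurent and von Brecht (2018) and Zhang (2019) treat convex losses. Achour et al. (2024) classify the bad saddle points, which also occur at nonzero ranks. Lejay et al. (2026) join every critical point to a global minimum by a non-increasing path.

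Known convergence rates require a favorable start, such as balanced layers with a loss below that of every rank-deficient matrix (Arora et al., 2019), or a wide random network (Du and Hu, 2019). For general widths, Bah et al. (2022) prove convergence of gradient flow to a minimizer among matrices of some rank, with no rate. Without noise, the time can be exponential in the depth even at width one (Shamir, 2019).

For the Langevin algorithm, general bounds are exponential in the dimension (Raginsky et al., 2017). The polynomial bounds of Zhang et al. (2017) for smooth losses guarantee an approximate second-order stationary point, which may be a bad saddle point.

### 2.3 Results

**Theorem 2.2** (Polynomial-time training of deep linear networks). *There is an absolute constant $C$ with the following property. Let the depth, the widths and the initial point $W^0$ be arbitrary, and let $S\ge\max(10,N,\|W^0\|,1/\varepsilon)$. Assume one of the following.*

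*(i) (Squared loss.) $\ell(P)=\frac12\|PX-Y\|^2$, where $\|X\|,\|Y\|\le S$ and every nonzero singular value of $X$ is at least $1/S$.*

*(ii) (Convex loss, no bottleneck.) $p\ge\min(d_x,d_y)$, and $\ell\ge0$ is smooth and convex. The numbers $\ell(0)$ and $\|\nabla\ell(0)\|$, and the operator norms of $\nabla^2\ell$ and $\nabla^3\ell$ at all points, are at most $S$. Moreover, $\ell(P)\le\mathcal L(W^0)+1$ implies $\|P\|\le S$.*

*(iii) (Matrix sensing.) $\ell(P)=\frac12\|\mathcal A(P-P^*)\|^2$, where $\mathcal A$ is linear, $\operatorname{rank}P^*\le p$, and $\|\mathcal A\|_{\rm op},\|P^*\|\le S$. Moreover, $\frac23\|\Delta\|^2\le\|\mathcal A\Delta\|^2\le\|\Delta\|^2$ whenever $\operatorname{rank}\Delta\le2p$.*

*Then, for every integer $\beta\ge S^{CH^2}$, the last iterate of (1) has loss at most $\min\mathcal L+\varepsilon$ with probability at least $1-1/\beta$.*

Hence $S^{O(H^2)}$ gradient evaluations suffice. In case (i), the network may have bottlenecks, the inputs may be rank deficient, and the target may have repeated or arbitrarily small singular values. The guarantee concerns the original loss, without the weight decay term. Minibatch gradients may also be used (Appendix B.3).

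To our knowledge, this is the first bound for noisy gradient descent that holds from every initial point, is polynomial in the dimension, and allows $H\ge2$.

## 3 Deep nonlinear neural networks

Theorem 2.2 follows from a result that does not use linearity. We state it here for general deep models.

### 3.1 Model

Let $\mathcal L\ge0$ be a smooth function of blocks $W=(W_1,\dots,W_K)\in\mathbb R^N$, with $N\ge2$. Write $\nabla_k$ for the gradient in block $k$. Fix a radius $R$ and let $\Omega=\{\|W\|<R+1\}$.

For each $k$, let $Q_k(W)$ be a positive semidefinite matrix acting on block $k$. We assume that it is continuous in $W$ and **does not depend on $W_k$**. Let $M\ge\max(10,N,R+1)$ bound $\mathcal L$ and the operator norms of its first three derivatives on $\Omega$. We also require, on $\Omega$,
$$
\|Q_k\|_{\rm op}\le M,\qquad \nabla_k^2\mathcal L\preceq M Q_k . \tag{2}
$$

Every smooth feedforward network fits this description. Let $h_0=X$, $z_k=W_kh_{k-1}$ and $h_k=\varphi(z_k)$, with output $z_K$. The loss depends on $W_k$ only through $z_k$, so we may take $\langle\Xi,Q_k\Xi\rangle=\|\Xi h_{k-1}\|^2$. Directions in the kernel of $Q_k$ then leave the outputs unchanged.

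We also consider *gated networks*, in which each unit is switched on or off for each sample by a fixed gate in $\{0,1\}$. This is the path model of Kawaguchi (2016, Section 3.2), with the gates held fixed instead of averaged.

### 3.2 Background

Kawaguchi (2016) assumes that the gates have equal means and are independent of the inputs and weights. The loss of the averaged output then equals the linear loss, so Theorem 2.2 applies to it as stated. Below we use neither assumption.

Deep nonlinear networks have positive-dimensional sets of degenerate critical points (Cooper, 2020). For general functions, a third-order method can escape third-order saddle points, while fourth-order optimality is NP-hard (Anandkumar and Ge, 2016; see also Murty and Kabadi, 1987). Since the order of a saddle point can grow with the depth, we need a notion of stationarity that is not defined by an order of differentiation.

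### 3.3 Results

Fix an integer $n\ge1$ and put $\Gamma=(2N)^nM^5$. For each coordinate vector $e_\alpha$ of block $k$, let
$$
\zeta_\alpha(W)=(I+\beta Q_k(W))^{-1/2}e_\alpha .
$$

**Definition 3.1.** A *probe* is one of the $N$ maps $W\mapsto W+\zeta_\alpha(W)/\Gamma$. A point $W$ is *quiet* if $W\in\Omega$ and
$$
\sum_{\alpha=1}^N\langle\nabla\mathcal L(W),\zeta_\alpha(W)\rangle^2\le\frac{\Gamma^2}{\beta^2},\qquad \nabla^2\mathcal L(W)\succeq-\beta^{-1/4}I . \tag{3}
$$
For $j\le n$, it is *$j$-stable* if every point obtained from it by at most $j$ successive probes is quiet.

As $\beta\to\infty$, the vector $\zeta_\alpha$ tends to the projection of $e_\alpha$ onto $\ker Q_k$. The probe scale $1/\Gamma$ stays fixed, while the tolerances in (3) tend to zero. Thus a stable point is approximately second-order stationary and remains so after several loss-preserving changes of its layers. Probes occur only in the analysis, and the algorithm never computes them.

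**Theorem 3.2** (Escape from bad saddle points in general deep models). *Let $\|W^0\|\le R$ and $\beta\ge\Gamma^{20}$. Let $\tau$ be the first $t$ with $\|W^t\|>R$, or $\infty$ if there is none. With probability at least $1-1/(2\beta)$, both statements below hold.*

*(i) $\mathcal L(W^{t'})\le\mathcal L(W^t)+\beta^{-1/2}$ for all $t\le t'\le\min(\tau,T)$.*

*(ii) If $\tau>T$, then some iterate is $n$-stable.*

Here is a consequence for networks with actual nonlinear activations.

**Corollary 3.3** (Wide nonlinear networks). *Consider the feedforward network of Section 3.1 with $\mathcal L=\frac12\|z_K-Y\|^2$. Let $S\ge\max(10,N,\|W^0\|,\|X\|,\|Y\|,1/\varepsilon)$. Assume that all hidden widths exceed $m$ and that $X^TX\succeq S^{-2}I$. Assume that $\varphi$ is smooth, that $\varphi'\ge1/S$, and that $|\varphi(0)|,|\varphi'|,|\varphi''|,|\varphi'''|\le S$.*

*Let $\beta\ge S^{CH^2}$, where $C$ is an absolute constant. With probability at least $1-1/\beta$, either some iterate has norm greater than $S$, or the last iterate has loss at most $\varepsilon$.*

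If $\varphi(0)=0$ and $H\ge2$, this covers a start at the origin, where the gradient and the Hessian both vanish. Unlike Theorem 2.2, the corollary does not rule out growth of the weights.

Finally, some restriction on the saddle points to be escaped is unavoidable.

**Proposition 3.4** (Hardness of general bad saddle points). *Suppose that we are given a gated network with four hidden layers and the squared loss, together with a critical point whose Hessian is positive semidefinite. It is NP-hard to decide whether the point is a global minimum or a saddle point, even under the promise that it is one of the two.*

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, local or otherwise, can therefore lower the loss from every bad saddle point of these models.

## 4 Proof idea and important lemmas

Following a single trajectory is difficult. Near a bad saddle point, noise in the stiff directions changes the loss much faster than the drift in the flat directions lowers it. We therefore bound the transition operator of the limiting diffusion, in the spirit of the hitting-time analysis of Zhang et al. (2017).

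After a standard conjugation, the generator becomes a Witten Laplacian. Helffer and Nier (2005) study such operators for degenerate polynomial potentials in a fixed dimension, whereas we need polynomial dependence on the dimension. Our main observation is that probes preserve volume, because $Q_k$ does not depend on $W_k$, and that functions of low energy are almost invariant under them. Such a function has little mass on points that are not quiet. It therefore has little mass on points from which a few probes lead to one.

The remaining work is linear algebra. Lemma 4.4 is a quantitative form of the perturbation arguments of Kawaguchi (2016), Laurent and von Brecht (2018) and Zhang (2019). Those arguments use exact rank deficiency, which noise destroys. Lemma 4.3 supplies a substitute.

### 4.1 Notations

Let $V=\beta\mathcal L+\frac12\|W\|^2$, and define
$$
\mathcal E(f)=\int\big\|\nabla f+\tfrac12f\nabla V\big\|^2 .
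$$
All integrals are with respect to Lebesgue measure. For a direction $\Xi$ in block $k$, let
$$
|\Xi|_k=\big(\|\Xi\|^2+\beta\langle\Xi,Q_k\Xi\rangle\big)^{1/2}.
$$
The vectors $\zeta_\alpha$ of block $k$ form an orthonormal basis for this norm. Hence, at a quiet point,
$$
\beta\,|\langle\nabla_k\mathcal L,\Xi\rangle|\le\Gamma|\Xi|_k,\qquad \|\nabla_k\mathcal L\|\le\Gamma^2\beta^{-1/2}. \tag{4}
$$
We often absorb small factors using $N\le M$, $M\ge10$ and $\Gamma\ge M^5$.

For linear networks, put $A_k=W_K\cdots W_{k+1}$, $B_k=W_{k-1}\cdots W_1$ and $G=\nabla\ell(P)$. Empty products are identity matrices. Then $\nabla_k\mathcal L=A_k^TGB_k^T$. Let $P^*$ minimize $\ell$ among matrices of rank at most $p$, so that $\ell(P^*)=\min\mathcal L$.

The *linear setting* means the following.

- One of the hypotheses of Theorem 2.2 holds, with $XX^T$ invertible in case (i).
- We take $\langle\Xi,Q_k\Xi\rangle=\|A_k\Xi B_k\|^2$, $n=K$ and $\beta\ge\Gamma^{40H}$.
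- The constant $M$ is at least $S^4$ and $\|P^*\|$. On $\Omega$, it also bounds $\|P\|$ and the operator norm of every product of consecutive layers.

In this setting, one probe changes each of $P$ and $G$ by at most $\beta^{-1/2}$.

### 4.2 Lemmas

The proofs are in Appendix A.

**Lemma 4.1** (Uncertainty principle). *Let $\beta\ge\Gamma^{20}$, and let $U$ be the set of points of $\Omega$ that are not $n$-stable. For every $f\in C_c^\infty(\Omega)$,*
$$
\int_Uf^2\le\frac14\Big(\int f^2+\mathcal E(f)\Big).
$$

**Lemma 4.2** (Effect of one probe). *Let $\phi$ be a linear map from block $k$ to a normed space, and let $\Xi\ne0$ be a direction in that block. At most one probe of block $k$ leads from $W$ to a point $W'$ with*
$$
\|\phi(W'_k)\|\ge\frac{\|\phi(\Xi)\|}{2\sqrt N\,\Gamma\,|\Xi|_k},
$$
*where $|\Xi|_k$ is evaluated at $W$.*

**Lemma 4.3** (Gap in the singular values). *In the linear setting, let $W$ be $1$-stable with $\|G\|_{\rm op}\ge1/\Gamma$. Then $P$ has no singular value in the interval $(\Gamma^4/\beta,\ \Gamma^{-4})$.*

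**Lemma 4.4** (Rank at stable points). *In the linear setting, every $K$-stable point satisfies $\|G\|_{\rm op}<2/\Gamma$ or $\sigma_p(P)>\Gamma^{-5}$.*

**Lemma 4.5** (Optimality of stable points). *In the linear setting, every $K$-stable point satisfies $\mathcal L(W)\le\min\mathcal L+1/M$.*

**Lemma 4.6** (Norm bound from balance). *If $\|W_{k+1}^TW_{k+1}-W_kW_k^T\|_{\rm op}\le\delta$ for $k=1,\dots,H$, then $\|W_k\|_{\rm op}^2\le\|P\|^{2/K}+2K\delta$ for all $k$.*

### 4.3 Proof sketches of theorems

The complete proofs are in Appendix B.

#### 4.3.1 Proof sketch of Theorem 3.2

The iterates approximate a diffusion run for time $\beta^2$. By Lemma 4.1, running the diffusion for one unit of time and then restricting to $U$ is an operator of norm at most $1/2$. The probability of being in $U$ at all integer times therefore decays geometrically. A worst-case start costs a factor of about $e^{\beta M}$, which this decay overcomes. A heat kernel bound shows that a noticeable rise in the loss is exponentially unlikely.

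#### 4.3.2 Proof sketch of Theorem 2.2

To first order, the gradient of the loss does not change the imbalance between adjacent layers. The imbalance is thus driven by the noise and damped by the weight decay, so it stays small. The product $P$ stays bounded because the loss does not rise. By Lemma 4.6, the iterates never leave the ball. Theorem 3.2 then gives a stable iterate, which is nearly optimal by Lemma 4.5.

## 5 Conclusion

For each fixed depth, noisy gradient descent trains deep linear networks in polynomial time from every initial point. In general deep models it escapes the bad saddle points that layerwise probes expose, while escaping all of them is NP-hard. These results answer the problem of Kawaguchi (2016) positively for the networks in which he found bad saddle points and, unless $\mathrm P=\mathrm{NP}$, negatively in full generality.

Two gaps remain. We do not know the best dependence on the depth, and our positive results for nonlinear networks are conditional on bounded iterates.

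# Appendix

## A Proofs of lemmas in Section 4.2

### A.1 Proof of Lemma 4.1

Normalize $f$ so that $\int f^2+\mathcal E(f)=1$, and extend it by zero outside $\Omega$. For a constant vector $\zeta$ and a Lipschitz function $g$ of compact support, integration by parts gives
$$
\int\big(\partial_\zeta g+\tfrac12g\,\partial_\zeta V\big)^2=\int(\partial_\zeta g)^2+\frac14\int(\partial_\zeta V)^2g^2-\frac12\int\nabla^2V[\zeta,\zeta]\,g^2 . \tag{5}
$$
The identity also holds for $\zeta=\zeta_\alpha(W)$. Indeed, this field points along block $k$ and is constant when the other blocks are fixed.

**Step 1: large gradients.** We have $\|\zeta_\alpha\|\le1$. By (2), $\nabla^2V[\zeta_\alpha,\zeta_\alpha]\le M|\zeta_\alpha|_k^2=M$ on $\Omega$. Thus (5) yields
$$
\int(\partial_{\zeta_\alpha}f)^2+\frac14\int(\partial_{\zeta_\alpha}V)^2f^2\le\mathcal E(f)+\frac M2\int f^2\le M. \tag{6}
$$
Since $\beta\,\partial_{\zeta_\alpha}\mathcal L=\partial_{\zeta_\alpha}V-\langle W,\zeta_\alpha\rangle$, we get
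$$
\|\beta f\,\partial_{\zeta_\alpha}\mathcal L\|_{L^2}\le2\sqrt M+M\le3M .
$$
Sum the squares over $\alpha$ and apply Markov's inequality. The integral of $f^2$ over the points that violate the first condition in (3) is at most $9M^3/\Gamma^2$.

**Step 2: negative curvature.** We use a standard localization argument (cf. Simon, 1983). Let $\gamma=\beta^{-1/4}$ and $\rho=\gamma/(4M\sqrt N)$. Define $\chi(x)=\prod_{i=1}^N\rho^{-1/2}\cos(\pi x_i/(2\rho))$ on $[-\rho,\rho]^N$, and $\chi=0$ elsewhere. Then $\int\chi^2=1$ and $\int\|\nabla\chi\|^2=N\pi^2/(4\rho^2)$. With $\chi_y=\chi(\cdot-y)$,
$$
\int\mathcal E(\chi_yf)\,dy\le2\mathcal E(f)+\frac{N\pi^2}{2\rho^2}\int f^2\le\frac{5N}{\rho^2}.
$$

Suppose that the support of $\chi_y$ contains a point of $\Omega$ where $\nabla^2\mathcal L[\zeta,\zeta]<-\gamma$ for some unit vector $\zeta$. The support has diameter $\gamma/(2M)$. On its intersection with $\Omega$, we therefore have
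$$
\nabla^2V[\zeta,\zeta]\le1-\beta\gamma/2\le-\beta\gamma/4 .
$$
By (5), $\mathcal E(\chi_yf)\ge\frac{\beta\gamma}8\int\chi_y^2f^2$. Integrate over all such $y$. The integral of $f^2$ over the points that violate the second condition in (3) is then at most
$$
\frac{40N}{\beta\gamma\rho^2}\le640M^4\beta^{-1/4}.
$$

**Step 3: transport.** Let $E\subset\mathbb R^N$ be the set of points that are not quiet. By Steps 1 and 2,
$$
\int_Ef^2\le9M^3\Gamma^{-2}+640M^4\beta^{-1/4}.
$$
For each $s$, the map $W\mapsto W+s\zeta_\alpha(W)$ translates one block by a function of the others. It therefore preserves Lebesgue measure. Integrating $\partial_{\zeta_\alpha}f$ over $0\le s\le1/\Gamma$ and using (6), we obtain $\|f\circ\Phi-f\|_{L^2}\le\sqrt M/\Gamma$ for each probe $\Phi$.

For a composition $\Phi$ of at most $n$ probes, the triangle inequality and preservation of measure give $\|f\circ\Phi-f\|_{L^2}\le n\sqrt M/\Gamma$. Hence
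$$
\int_{\Phi^{-1}(E)}f^2\le\frac{2n^2M}{\Gamma^2}+2\int_{\Phi^{-1}(E)}(f\circ\Phi)^2=\frac{2n^2M}{\Gamma^2}+2\int_Ef^2 .
$$

There are at most $J=(2N)^n$ such compositions, including the identity, and the sets $\Phi^{-1}(E)$ cover $U$. We have $n^2\le J$, $\Gamma=JM^5$ and $\beta^{1/4}\ge\Gamma^5$. Therefore
$$
\int_Uf^2\le2M^{-9}+18M^{-7}+1280\,\Gamma^{-4}\le\tfrac14 .\qquad\square
$$

### A.2 Proof of Lemma 4.2

Write $\Xi=\sum_\alpha c_\alpha\zeta_\alpha$. Then $\sum_\alpha|c_\alpha|\le\sqrt N\,|\Xi|_k$, so some $\alpha$ satisfies $\|\phi(\zeta_\alpha)\|\ge\|\phi(\Xi)\|/(\sqrt N|\Xi|_k)$. The vectors $\phi(W_k)$ and $\phi(W_k+\zeta_\alpha/\Gamma)$ differ by $\phi(\zeta_\alpha)/\Gamma$. One of them has at least half the norm of this difference. $\square$

### A.3 Proof of Lemma 4.3

Let $\sigma>0$ be a singular value of $P$, with unit vectors satisfying $Pb=\sigma a$ and $P^Ta=\sigma b$. Let $u,v$ be unit vectors with $G^Tu=\|G\|_{\rm op}v$. Put $\mu=M+\sqrt\beta\,\sigma$.

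Apply Lemma 4.2 to the first layer, with $\phi(\Xi)=a^TA_1\Xi v$ and the direction $\Xi=W_1bv^T$. Here $\phi(\Xi)=\sigma$ and $|\Xi|_1\le\mu$. We obtain a quiet point $W'$ whose product $P'$ satisfies
$$
|a^TP'v|\ge\frac{\sigma}{2\sqrt N\,\Gamma\mu}.
$$

At $W'$, consider the direction $\Xi'=ua^TW_K$ in the last layer. It changes the product at the rate $ua^TP'$, whose norm is at most $\sigma+\beta^{-1/2}$. Thus $|\Xi'|_K\le2\mu$. Since $\|G'-G\|\le\beta^{-1/2}$,
$$
|\langle\nabla_K\mathcal L(W'),\Xi'\rangle|=|\langle G',ua^TP'\rangle|\ge\|G\|_{\rm op}\,|a^TP'v|-\mu/\beta .
$$
By (4), the left side is at most $2\Gamma\mu/\beta$. Combining these bounds with $\|G\|_{\rm op}\ge1/\Gamma$ gives
$$
\beta\sigma\le6\sqrt N\,\Gamma^3\mu^2\le\tfrac12\Gamma^4(1+\beta\sigma^2).
$$
If $\beta\sigma^2\le1$, this gives $\sigma\le\Gamma^4/\beta$. Otherwise it gives $\sigma\ge\Gamma^{-4}$. $\square$

### A.4 Proof of Lemma 4.4

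Suppose that a $K$-stable point $W$ has $\|G\|_{\rm op}\ge2/\Gamma$ and $\sigma_p(P)\le\Gamma^{-5}$. Let $G_0$ denote the value of $G$ at $W$.

Every point reached from $W$ by at most $H$ probes is $1$-stable. It also has $\|G\|_{\rm op}\ge1/\Gamma$ and $\sigma_p(P)<\Gamma^{-4}$. By Lemma 4.3, every such point satisfies
$$
\sigma_p(P)\le\Gamma^4/\beta. \tag{7}
$$

We claim that, for each $t=0,\dots,H$, there are indices $i\le j$ with $j-i=H-t$, and a point reached by at most $t$ probes, at which
$$
q:=\|A_j^TG_0B_i^T\|_{\rm op}\ge\Gamma^{-1-6t}.
$$
For $t=0$, take $i=1$ and $j=K$. Assume the claim for some $t<H$, so that $i<j$. Neither $A_j$ nor $B_i$ depends on $W_i$ or $W_j$.

**Case I: some unit vector $w$ satisfies $\|A_iw\|\le\beta^{-1/2}$.** Choose a unit vector $x$ with $\|A_j^TG_0B_i^Tx\|=q$. In layer $i$, take
$$
\Xi=wx^T,\qquad\phi(\Xi)=A_j^TG_0B_i^T\Xi^T .
$$
Then $\|\phi(\Xi)\|_{\rm op}=q$ and $|\Xi|_i\le1+M$. Also $\phi(W_i)=A_j^TG_0B_{i+1}^T$. By Lemma 4.2, at most one more probe makes the operator norm of this matrix at least $q\Gamma^{-6}$. We replace $i$ by $i+1$.

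**Case II: $\|A_iw\|>\beta^{-1/2}$ for all unit vectors $w$.** Since $P=A_iB_{i+1}$, inequality (7) gives $\sigma_p(B_{i+1})\le\Gamma^4\beta^{-1/2}$. As $j\ge i+1$, it follows that $\sigma_p(B_j)\le M\Gamma^4\beta^{-1/2}$. The matrix $B_j$ has $d_{j-1}\ge p$ rows. Hence some unit vector $w$ satisfies $\|w^TB_j\|\le M\Gamma^4\beta^{-1/2}$.

Choose a unit vector $x$ with $\|x^TA_j^TG_0B_i^T\|=q$. In layer $j$, take
$$
\Xi=xw^T,\qquad\phi(\Xi)=\Xi^TA_j^TG_0B_i^T .
$$
Then $\|\phi(\Xi)\|_{\rm op}=q$ and $|\Xi|_j\le1+M^2\Gamma^4$. Also $\phi(W_j)=A_{j-1}^TG_0B_i^T$. By Lemma 4.2, at most one more probe makes the operator norm of this matrix at least $q\Gamma^{-6}$. We replace $j$ by $j-1$.

This proves the claim. At $t=H$ we have $i=j$, and the point is quiet. There $\|G-G_0\|\le H\beta^{-1/2}$, so (4) gives
$$
\Gamma^{-1-6H}\le\|\nabla_i\mathcal L\|+M^2H\beta^{-1/2}\le2\Gamma^2\beta^{-1/2}\le2\Gamma^{2-20H}.
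$$
This is a contradiction. $\square$

### A.5 Proof of Lemma 4.5

If $\|G\|_{\rm op}<2/\Gamma$, then convexity of $\ell$ gives
$$
\ell(P)-\ell(P^*)\le\langle G,P-P^*\rangle\le4\sqrt N M/\Gamma\le1/M .
$$
By Lemma 4.4, we may therefore assume that $\sigma_p(P)>\Gamma^{-5}$. In particular, $P$ has rank exactly $p$. We have $GP^T=\nabla_K\mathcal L\,W_K^T$ and $P^TG=W_1^T\nabla_1\mathcal L$. Thus (4) yields
$$
\|GP^T\|,\ \|P^TG\|\le M\Gamma^2\beta^{-1/2}. \tag{8}
$$

**Hypothesis (ii).** Here $p=\min(d_x,d_y)$, so $P$ has full row rank or full column rank. By (8), $\|G\|\le M\Gamma^7\beta^{-1/2}<2/\Gamma$. This is the case already treated.

**Hypotheses (i) and (iii).** We use a quantitative version of an argument of Ha et al. (2020). Let $\Lambda=(XX^T)^{1/2}$ under (i), and let $\Lambda=I$ under (iii). Put
$$
\tilde P=P\Lambda,\qquad\tilde G=G\Lambda^{-1},\qquad\Delta=(P-P^*)\Lambda .
$$
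As a function of $\tilde P$, the loss has gradient $\tilde G$. Its second derivative in any direction $D$ of rank at most two is at most $\|D\|^2$.

Let $\sigma=\sigma_p(\tilde P)\ge\Gamma^{-6}$, with left and right singular vectors $a$ and $b$. Let $G_\perp$ be obtained from $\tilde G$ by projecting out the column space of $\tilde P$ on the left and its row space on the right. By (8), both $\|\tilde G\tilde P^T\|$ and $\|\tilde P^T\tilde G\|$ are at most $\Gamma^3\beta^{-1/2}$. Hence
$$
\|\tilde G-G_\perp\|\le2\Gamma^9\beta^{-1/2}.
$$

We next bound $g=\|G_\perp\|_{\rm op}$. If $g>0$, choose unit vectors $u,v$, orthogonal to the column and row spaces of $\tilde P$ respectively, with $u^T\tilde Gv=-g$. Move along the line
$$
W_K(s)=(I+s\,ua^T)W_K,\qquad W_1(s)=W_1\Lambda(I+s\,bv^T)\Lambda^{-1}.
$$
Its squared speed is at most $\Gamma$, and
$$
\tilde P(s)=\tilde P+s\sigma(ub^T+av^T)+s^2\sigma\,uv^T .
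$$
The second derivative of the loss at $s=0$ is at most $2\sigma^2-2\sigma g$. By (3), it is at least $-\Gamma\beta^{-1/4}$. Therefore
$$
g\le\sigma+\Gamma^7\beta^{-1/4}\le\sigma+\Gamma^{-3}.
$$

Let $G_1$ be $G_\perp$ with its singular values clipped at $\sigma$. Then $\|\tilde G-G_1\|\le\Gamma^{-2}$. By the Eckart–Young theorem, $\tilde P$ is a best approximation of rank at most $p$ to $\tilde P-G_1$. Comparing it with $P^*\Lambda$ gives $\|G_1\|^2\le\|\Delta-G_1\|^2$, that is, $\langle G_1,\Delta\rangle\le\frac12\|\Delta\|^2$. Since $\|\Delta\|\le\Gamma$,
$$
\langle\tilde G,\Delta\rangle\le\tfrac12\|\Delta\|^2+1/\Gamma .
$$

Under (i), we conclude that $\ell(P)-\ell(P^*)=\langle\tilde G,\Delta\rangle-\frac12\|\Delta\|^2\le1/\Gamma$. Under (iii), we have $\langle\tilde G,\Delta\rangle=2\ell(P)$ and $\frac12\|\Delta\|^2\le\frac32\ell(P)$, so $\ell(P)\le2/\Gamma$. $\square$

### A.6 Proof of Lemma 4.6

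The hypothesis gives $\|W_k\|_{\rm op}^2\le\|W_1\|_{\rm op}^2+K\delta$. We may therefore assume that $\|W_1\|_{\rm op}^2>K\delta$.

Let $v_0$ be a top right singular vector of $W_1$. Define $a_k=\|W_kv_{k-1}\|$ and $v_k=W_kv_{k-1}/a_k$. Then
$$
a_{k+1}^2\ge\|W_k^Tv_k\|^2-\delta\ge a_k^2-\delta .
$$
Thus every $a_k^2$ is at least $\|W_1\|_{\rm op}^2-K\delta>0$. Since $\|P\|\ge\prod_ka_k$, we get $\|W_1\|_{\rm op}^2\le\|P\|^{2/K}+K\delta$. $\square$

## B Proofs of Theorems 3.2 and 2.2

Let $h=\eta/\beta=\beta^{-7}$. The update (1) is $W^{t+1}=W^t-h\nabla V(W^t)+\sqrt{2h}\,\xi^t$.

### B.1 Proof of Theorem 3.2

We use $10\le M\le\beta^{1/100}$ throughout.

**Step 1: passage to a diffusion.** Let $b$ be $-\nabla V$ composed with the nearest-point projection onto $\overline\Omega$. Its norm and its Lipschitz constant are at most $D=2\beta M$. Let $\omega$ solve
$$
d\omega_s=b(\omega_s)\,ds+\sqrt2\,d\mathsf B_s,\qquad\omega_0=W^0,\qquad0\le s\le\beta^2,
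$$
where $\mathsf B$ is a standard Brownian motion. Let $\hat\omega$ solve the same equation with the drift frozen at the last grid time in $h\mathbb Z$. We may identify $\hat\omega_{th}$ with $W^t$ for $t\le\min(\tau,T)$.

As in Dalalyan (2017), Girsanov's theorem bounds the relative entropy of the path laws:
$$
\mathrm{KL}(\hat\omega\,\|\,\omega)=\frac14\int_0^{\beta^2}\mathbb E\|b(\hat\omega_s)-b(\hat\omega_{h\lfloor s/h\rfloor})\|^2ds\le\frac{\beta^2D^2}4(D^2h^2+2Nh)\le\frac{3M^3}{\beta^3}.
$$
By Pinsker's inequality, their total variation distance is at most $\beta^{-5/4}$.

Consider three events for a continuous path.

- $F_1$: within some grid interval, the path moves a distance of at least $1$ from its position at the start of that interval.
- $F_2$: between two grid times before the exit from $\Omega$, the loss rises by more than $\beta^{-1/2}$.
- $F_3$: the path stays in $\Omega$ and lies in $U$ at all the times $1,2,\dots,\beta^2$.

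If $\hat\omega$ avoids $F_1$, it stays in $\Omega$ up to time $h\min(\tau,T)$. Integer times are grid times. Hence both conclusions of the theorem hold if $\hat\omega$ avoids all three events. It suffices to show that each has probability at most $\beta^{-2}$ for $\omega$, since $\beta^{-5/4}+3\beta^{-2}\le1/(2\beta)$.

For $F_1$, the drift contributes at most $Dh\le1/2$ in one interval. Doob's inequality with fourth moments gives
$$
\Pr(F_1)\le64N(N+2)h^2T\le\beta^{-2}.
$$

**Step 2: the killed semigroup.** Let
$$
\mathcal H=-\sum_i\partial_i^2+\tfrac14\|\nabla V\|^2-\tfrac12\operatorname{tr}\nabla^2V
$$
on $L^2(\Omega)$, with Dirichlet boundary conditions. By (5), its quadratic form is $\mathcal E$, so $\mathcal H\succeq0$. Conjugating the generator shows that the diffusion killed on leaving $\Omega$ has the transition operator
$$
\mathcal T_sf=e^{V/2}e^{-s\mathcal H}(e^{-V/2}f).
$$

Let $\kappa_s(x,y)$ be the kernel of $e^{-s\mathcal H}$. The potential in $\mathcal H$ is at least $-\beta M^2$. By the Feynman–Kac formula,
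$$
0\le\kappa_h(x,y)\le2(4\pi h)^{-N/2}e^{-\|x-y\|^2/(4h)}.
$$
Since $e^{-s\mathcal H}$ is a contraction, $\|\kappa_s(x,\cdot)\|_{L^2}\le2(8\pi h)^{-N/4}$ for all $s\ge h$. The function $y\mapsto e^{-\|y\|^2/4}$ has $L^2$ norm at most $(2\pi)^{N/4}$. Thus
$$
\|\kappa_s(x,\cdot)\|_{L^2}\,\big\|e^{-\|\cdot\|^2/4}\big\|_{L^2}\le\beta^{2N}\qquad(x\in\Omega,\ s\ge h). \tag{9}
$$

**Step 3: the loss does not rise.** Fix $x\in\Omega$, and let $A=\{y\in\Omega:\mathcal L(y)>\mathcal L(x)+\beta^{-1/2}\}$. By the Cauchy–Schwarz inequality and (9),
$$
\mathcal T_s\mathbf 1_A(x)\le e^{M^2/4}\,\beta^{2N}e^{-\sqrt\beta/2}\qquad(s\ge h).
$$
Apply the Markov property and sum over at most $T^2$ pairs of grid times. This gives $\Pr(F_2)\le\beta^{-2}$.

**Step 4: a stable point is visited.** Lemma 4.1 extends by density to the form domain of $\mathcal H$. For $f\in L^2(\Omega)$, apply it to $e^{-\mathcal H}f$. Since $(1+\lambda)e^{-2\lambda}\le1$ for $\lambda\ge0$,
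$$
\|\mathbf 1_Ue^{-\mathcal H}f\|_{L^2}^2\le\tfrac14\langle f,(I+\mathcal H)e^{-2\mathcal H}f\rangle\le\tfrac14\|f\|_{L^2}^2 .
$$
By the Markov property, with $x=W^0$,
$$
\Pr(F_3)=e^{V(x)/2}\Big\langle\kappa_1(x,\cdot),\ (\mathbf 1_Ue^{-\mathcal H})^{\beta^2-1}\big(\mathbf 1_Ue^{-V/2}\big)\Big\rangle .
$$
Using (9), $\mathcal L\ge0$ and $V(x)\le2\beta M$, we conclude that
$$
\Pr(F_3)\le e^{\beta M}\beta^{2N}\,2^{1-\beta^2}\le\beta^{-2}.\qquad\square
$$

### B.2 Proof of Theorem 2.2

**Step 1: reduction and constants.** Under (i), the case $X=0$ is trivial. Otherwise, rotate the input coordinates so that the nonzero rows of $X$ are linearly independent. The algorithm is equivariant in law under this rotation. The columns of $W_1$ that multiply zero rows affect neither the loss nor the other updates. We delete them, and may thus assume that $XX^T$ is invertible.

Under each of the three hypotheses, a matrix $P$ of rank at most $p$ satisfies
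$$
\ell(P)\le\mathcal L(W^0)+1\quad\Longrightarrow\quad\|P\|\le S^{3K}. \tag{10}
$$
Indeed, the initial product has norm at most $S^K$. Under (i), this gives $\|P\|\le S(S^{K+1}+2S+2)$. Under (iii), it gives $\frac13\|P-P^*\|^2\le\frac12(S^K+S)^2+1$. Under (ii), the implication is assumed. In particular, $P^*$ exists and $\|P^*\|\le S^{3K}$.

Let $R\ge S^{12}$, and recall that $K\le N\le S$. On $\Omega$, the products of consecutive layers and their first three derivatives are bounded by $K^3(R+1)^K$. By the chain rule, all requirements on $M$ are met by $M=R^{c_1H}$, where $c_1$ is absolute. With $n=K$, we then have $\Gamma^{40H}\le R^{c_2H^2}$ for an absolute constant $c_2$.

Define $R$ by $\beta=R^{c_2H^2}$. If $C$ is large enough, then $R\ge S^{12}$ and $R$ exceeds any absolute constant needed below. We are now in the linear setting.

**Step 2: the imbalance stays small.** Let $q(W)$ be one entry of one of the matrices $W_{k+1}^TW_{k+1}-W_kW_k^T$. There are at most $N^2$ such entries. Each is a quadratic form whose symmetric bilinear form $q(\cdot,\cdot)$ has norm at most $1$.

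The identity $W_{k+1}^T\nabla_{k+1}\mathcal L=\nabla_k\mathcal L\,W_k^T$ (Arora et al., 2018) gives $q(W,\nabla\mathcal L(W))=0$. With $\bar W^t=(1-h)W^t-h\beta\nabla\mathcal L(W^t)$, we obtain
$$
q(W^{t+1})=(1-h)^2q(W^t)+2\sqrt{2h}\,q(\bar W^t,\xi^t)+h^2\beta^2q(\nabla\mathcal L(W^t))+2h\,q(\xi^t).
$$

For $t<\tau$, the second term is conditionally a centered Gaussian of variance at most $32hR^2$. Set it to zero for $t\ge\tau$. At any fixed time, the sum of these terms with the weights $(1-h)^{2j}$ from the recursion is sub-Gaussian with variance parameter $32R^2$. Its absolute value exceeds $R^{3/2}$ with probability at most $2e^{-R/64}$.

If $t<\tau$ and $\|\xi^t\|^2\le R$, the last two terms total at most $3hR$ in absolute value. Also $\Pr(\|\xi^t\|^2>R)\le2^{N/2}e^{-R/4}$.

Take a union bound over times and entries. The total failure probability is at most
$$
\beta^9\big(2N^2e^{-R/64}+2^{N/2}e^{-R/4}\big)\le\frac1{2\beta},
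$$
because $\log\beta\le c_2R^{1/6}\log R$ and $R$ is large. Outside this event, every entry satisfies
$$
|q(W^t)|\le S^2+R^{3/2}+3R\le2R^{3/2}\qquad\text{for all }t\le\min(\tau,T).
$$

**Step 3: conclusion.** With probability at least $1-1/\beta$, this bound and both conclusions of Theorem 3.2 hold. Let $t\le\min(\tau,T)$. By Theorem 3.2(i) and (10), the product at time $t$ has norm at most $S^{3K}$. Lemma 4.6 with $\delta=2NR^{3/2}$ gives
$$
\|W^t\|^2\le N\big(S^6+4KNR^{3/2}\big)\le5S^3R^{3/2}\le R^2 .
$$
Hence $\tau>T$.

By Theorem 3.2(ii), some iterate is $K$-stable. By Lemma 4.5, its loss is at most $\min\mathcal L+1/M$. By Theorem 3.2(i), the loss of the last iterate is at most
$$
\min\mathcal L+1/M+\beta^{-1/2}\le\min\mathcal L+\varepsilon.\qquad\square
$$

### B.3 Minibatch gradients

Suppose that the gradient in (1) is replaced by a conditionally unbiased estimate, drawn independently of $\xi^t$, whose error $\delta$ satisfies $\|\delta\|\le M$ on $\Omega$. One step is then a mixture of Gaussians. With $\delta'$ an independent copy of $\delta$, its $\chi^2$ divergence from the exact step is
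$$
\mathbb E\exp\big(h\beta^2\langle\delta,\delta'\rangle/2\big)-1\le(h\beta^2M^2)^2 .
$$
By the chain rule, the two runs stopped at $\tau$ have relative entropy at most $M^4/\beta$. Thus both theorems remain true with an additional failure probability of at most $\beta^{-1/3}$.

## C Proofs of Corollary 3.3 and Proposition 3.4

### C.1 Proof of Corollary 3.3

Take $R=S$, $n=H$ and $\langle\Xi,Q_k\Xi\rangle=\|\Xi h_{k-1}\|^2$. By the chain rule, we may take $M=S^{O(H)}$. We choose it so that it also bounds, on $\Omega$, the second derivative of the loss with respect to each $z_k$. Then $\beta\ge\Gamma^{40H}$ if $C$ is large enough. By Theorem 3.2, it suffices to show that every $H$-stable point has loss at most $\Gamma^{-2}$.

Let $g_k=\partial\mathcal L/\partial z_k$. With $\odot$ denoting the entrywise product,
$$
g_K=z_K-Y,\qquad g_{k-1}=\varphi'(z_{k-1})\odot(W_k^Tg_k),\qquad\nabla_1\mathcal L=g_1X^T .
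$$
Suppose that $\|g_K\|\ge1/\Gamma$. We probe the layers $k=K,\dots,2$ in turn.

Since $d_{k-1}>m$, some unit vector $w$ satisfies $w^Th_{k-1}=0$. Choose a unit vector $x$ with $\|x^Tg_k\|\ge\|g_k\|/\sqrt N$. Then $\Xi=xw^T$ has $|\Xi|_k=1$. Apply Lemma 4.2 with $\phi(\Xi)=\Xi^Tg_k$, holding $g_k$ fixed. After at most one probe,
$$
\|(W'_k)^Tg_k\|\ge\frac{\|g_k\|}{2N\Gamma}.
$$

The probe changes $z_k$ by at most $\beta^{-1/2}/\Gamma$, and hence changes $g_k$ by at most $\beta^{-1/2}$. Provided that $\|g_k\|\ge\Gamma^2\beta^{-1/2}$, the new point satisfies
$$
\|g'_{k-1}\|\ge\frac1S\Big(\frac{\|g_k\|}{2N\Gamma}-M\beta^{-1/2}\Big)\ge\Gamma^{-2}\|g_k\| .
$$
The proviso holds at each of the $H$ steps, because $\beta^{1/2}\ge\Gamma^{20H}$.

We reach a quiet point with $\|\nabla_1\mathcal L\|\ge\|g_1\|/S\ge\Gamma^{-2-2H}$. This contradicts (4). Hence $\mathcal L=\frac12\|g_K\|^2\le\Gamma^{-2}$. $\square$

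### C.2 Proof of Proposition 3.4

We reduce from the clique problem, using the known relation between cliques and tensor spectral norms (see Hillar and Lim, 2013). Take a graph with vertices $1,\dots,r$, edges numbered $1,\dots,s$, and clique number $\omega\ge2$. We wish to decide whether $\omega\ge k$, where $k\ge3$.

Let $\Theta_{ije}=1$ if edge $e$ joins $i$ and $j$, and let $\Theta_{ije}=0$ otherwise. Write $\Theta(a,b,c)=\sum\Theta_{ije}a_ib_jc_e$, and let $\theta$ be its maximum over unit vectors. Then
$$
\theta^2=\max_{\|a\|=\|b\|=1}\sum_{\text{edges }\{i,j\}}(a_ib_j+a_jb_i)^2=2\Big(1-\frac1\omega\Big).
$$
To see the last equality, put $x_i=(a_i^2+b_i^2)/2$. Each summand is at most $4x_ix_j$, with equality when $a=b$. By Motzkin and Straus (1965), the maximum of $\sum_{\text{edges}}x_ix_j$ over the simplex is $\frac12(1-1/\omega)$.

Choose a rational $\lambda>0$ of polynomial size with
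$$
2\lambda^2\Big(1-\frac1{k-1}\Big)\le1<2\lambda^2\Big(1-\frac1k\Big).
$$
Then $\lambda\theta>1$ exactly when $\omega\ge k$.

**The network.** The widths, from input to output, are $(r+1,\,1,\,r+1,\,1,\,s+1,\,1)$. Units are numbered from $0$. Let $a_i$ be the weight leaving input $i$. Let $b_j$ be the product of the two weights at unit $j$ of the second hidden layer. Define $c_e$ in the same way for the fourth hidden layer.

The sample $(i,j,e)$ has the $i$-th basis vector as its input. Its open units are $j$, $e$ and the units of the two hidden layers of width one. Its output is therefore $a_ib_jc_e$. For $i,j,e\ge1$, we use the following samples:

- $(0,0,0)$, with label $1$;
- $(i,j,0)$ and $(0,0,e)$, with label $0$;
- $(i,j,e)$, with label $\lambda\Theta_{ije}$.

Let $a,b,c$ denote the vectors without their zeroth entries. Let $W^\circ$ have $a_0=b_0=c_0=1$ and $a=0$, $b=0$, $c=0$, with all weights leaving the second and fourth hidden layers equal to $1$. Put $u=a_0b_0c_0$ and $t=\|a\|\|b\|\|c\|$. Then
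$$
\mathcal L(W)-\mathcal L(W^\circ)=\tfrac12(u-1)^2+\tfrac12c_0^2\|a\|^2\|b\|^2+\tfrac12a_0^2b_0^2\|c\|^2+\tfrac12t^2-\lambda\Theta(a,b,c).
$$
The first four terms are nonnegative and vanish at $W^\circ$. The last term vanishes there to third order. Hence $W^\circ$ is a critical point with a positive semidefinite Hessian.

**Case I: $\omega<k$.** Here $\lambda\Theta(a,b,c)\le t$. The second and third terms sum to at least $|u|t$, and $(u-1)^2\ge(|u|-1)^2$. Thus, for all $W$,
$$
\mathcal L(W)-\mathcal L(W^\circ)\ge\tfrac12(|u|-1+t)^2\ge0 .
$$
So $W^\circ$ is a global minimum.

**Case II: $\omega\ge k$.** Take unit vectors $\hat a,\hat b,\hat c$ that attain $\theta$. Keep $a_0=b_0=c_0=1$, and set $(a,b,c)=(\epsilon\hat a,\epsilon\hat b,\epsilon^2\hat c)$. Then
$$
\mathcal L(W)-\mathcal L(W^\circ)=(1-\lambda\theta)\epsilon^4+\tfrac12\epsilon^8,
$$
which is negative for small $\epsilon>0$. Varying $a_0$ alone raises the loss. So $W^\circ$ is a saddle point. $\square$
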